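\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Minimax estimation of the cure fraction from interval censored data when the cuts of the hazard are unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mixture cure model with a piecewise constant hazard is identifiable even if follow-up stops before all susceptible individuals have failed. We determine how accurately the cure fraction can then be estimated. The setting has no covariates, a fixed follow-up window, a known and regular visit distribution, and a hazard with at most $K$ pieces that is bounded away from zero and infinity. If the cuts are unknown points of a regular grid with $G$ cells, the minimax absolute error from $n$ individuals with separated visits is of order
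\[
\min\Big\{1,\ \frac{G^2}{\sqrt n},\ \frac{K^{5/2}}{\sqrt{n\log(eK)}}\Big\},
\]
against $\min\{1,K^2/\sqrt n\}$ for known, equally spaced cuts. The exact order is also obtained when some individuals have two arbitrarily close visits and some are observed exactly. When the known-cuts rate tends to zero, it can be attained uniformly without knowing the cuts if and only if $\min(K,G/K)$ stays bounded. The lower bound is proved by trading a change in the cure fraction for small random jumps of the hazard, one grid point at a time.

\noindent\textbf{Keywords}: Cure model; Interval censoring; Minimax lower bound; Oracle property; Piecewise constant hazard.
\end{abstract}

\section{Introduction}

In many medical studies, part of the population will never experience the event of interest. The size of this part is hard to assess when follow-up is limited, since a patient who is event-free at the last visit may be cured or may simply fail later. Any estimate of the cure fraction then rests on a model for the hazard of the susceptibles. A piecewise constant hazard with data-driven cuts is an attractive choice, because it is flexible and still makes the cure fraction identifiable. In the present paper we measure what this flexibility costs, and how much of the cost is due to not knowing the cuts.

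The mixture cure model with a Cox regression for the susceptibles was studied in~\cite{peng,sy}, and its identifiability in~\cite{li}. With a non-parametric hazard, the estimator of~\cite{maller} is consistent when follow-up is sufficient. Under insufficient follow-up, extrapolation based on extreme value theory was proposed in~\cite{escobar,beirlant}. For interval censored and exact data, Bouaziz, Lauridsen and Nuel~\cite{bln} use a piecewise constant hazard whose cuts are selected from a large grid by the adaptive ridge. They observe that their cure model is identifiable without the zero-tail constraint of~\cite{sy}. For the model without cure, their Theorem~5.1 states an oracle property: if a fixed grid contains the true cuts, the final estimator has the limit law it would have if these cuts were known. They give no theory for the cure model. It is known from~\cite{leeb} that the oracle property of a sparse estimator does not hold uniformly in the parameter. This leaves open what the best estimator can achieve. To our knowledge, no minimax bound in terms of the number of cuts was available for the cure fraction, even with known cuts.

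In this work we find the minimax risk for the cure fraction, up to constants, in the version of that model without covariates. We assume a hazard bounded above and below and a known, regular visit distribution. The result holds for all values of the number $K$ of pieces, the number $G$ of grid cells and the sample sizes. Not knowing the cuts multiplies the risk by a factor of order up to $\sqrt{K/\log(eK)}$. With current status data, for instance, uniformly consistent estimation is possible exactly when $K=o(n^{1/4})$ for known, equally spaced cuts, and exactly when $K=o((n\log n)^{1/5})$ for free cuts. In particular, no selection method can have a uniform oracle property for the cure fraction when $K$ and $G/K$ both grow.

The closest result we know concerns a different problem. Given $M$ Gaussian observations with unit variance, a small fixed proportion of which have arbitrarily shifted means, the common mean of the others can be estimated at the optimal rate $(\log M)^{-1/2}$. This is proved in~\cite{kotekal}, which builds on~\cite{cai} and reports an independent derivation by Carpentier and Verzelen. Our upper bound adapts the Fourier approach of these papers, with time intervals containing a cut in the role of the shifted observations. Their lower bounds do not carry over, because a cut modifies a whole curve and the data are not limited to one summary per interval. We use instead a replacement argument in the manner of Lindeberg. Related ideas are the moment matching priors of~\cite{lns} and the use of small jumps to hide a change of volatility in~\cite{jacod}. The logarithmic gain brought by close visits is known from non-parametric estimation~\cite{gw,birge}, and we borrow the weighting idea of~\cite{birge}.

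Section~\ref{sec:model} describes the model. Estimators are constructed in Section~\ref{sec:known} for known cuts and in Section~\ref{sec:unknown} for unknown cuts. Section~\ref{sec:main} contains the main theorem, which shows that the better of the two cannot be improved. The proofs are given in the Supplementary Material.

\section{A piecewise constant cure model with limited follow-up}\label{sec:model}

Time is scaled so that follow-up ends at $1$. An individual is susceptible with probability $p$, so the cure fraction is $1-p$. Susceptible individuals have hazard $\lambda$, and the event time $T\in(0,\infty]$ has distribution function
\[
F(t)=p\,\big(1-e^{-\Lambda(t)}\big),\qquad \Lambda(t)=\int_0^t\lambda(s)\,ds .
\]
Fix $0<p_-<1$ and $0<\lambda_-<\lambda_+<\infty$. For integers $1\le K\le G$, let $\Theta(K,G)$ be the set of pairs $(p,\lambda)$ such that $p\in[p_-,1]$ and $\lambda$ is piecewise constant, with values in $[\lambda_-,\lambda_+]$ and at most $K-1$ cuts, all in the grid $\{1/G,\dots,(G-1)/G\}$. We write $G=\infty$ when the cuts may be anywhere in $(0,1)$. The parameter $p$ is identifiable, since $p=F-(F')^2/F''$ between the cuts. Note also that $p_-\lambda_-e^{-\lambda_+}\le F'\le\lambda_+$ and $1-F\ge e^{-\lambda_+}$ on $[0,1]$.

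Fix also $\tau_0\in(0,1)$, $\ell_0>0$ and $0<g_-\le g_+<\infty$. The data consist of three independent i.i.d.\ samples, any two of which may be empty.
\begin{itemize}
\item[(O1)] \emph{Separated visits}, $n_1$ individuals. Each has a non-empty random set of visits in $[\tau_0,1]$, at least $\ell_0$ apart. The mean measure of the visits has a density with values in $[g_-,g_+]$ on $[\tau_0,1]$. Current status data are a special case.
\item[(O2)] \emph{Two possibly close visits}, $n_2$ individuals. The visits $(V_1,V_2)$ take values in $\{\tau_0\le u<v\le1\}$, where they have a density $g(u,v)\in[g_-,g_+]$.
\item[(O3)] \emph{Exact observations}, $n_3$ individuals. The time $T$ is observed if $T\le1$ and is right-censored at $1$ otherwise.
\end{itemize}
In (O1) and (O2) the visits are independent of $T$ and their law is known. We observe the visits and, for each visit $V$, the indicator $I(T\le V)$.

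Throughout, $C$ and the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p_-,\lambda_\pm,\tau_0,\ell_0,g_\pm$. Estimators may be randomised. For $x\ge1$ we define an effective sample size at resolution $1/x$, and two rates:
\[
N(x)=n_1+n_2\log(ex)+n_3x^2,\qquad
\rho(x)=\frac{x^2}{\sqrt{N(x)}},\qquad
\bar\rho(x)=\rho(x)\sqrt{\frac{x}{\log(ex)}} .
\]
The function $N(x)$ is non-decreasing and $N(x)/x^2$ is non-increasing. Hence $\bar\rho(x)\ge\rho(x)\to\infty$ as $x\to\infty$, and we set $\rho(\infty)=\infty$.

\section{Estimation procedure with known cuts}\label{sec:known}

In this section and the next, $x\geq 1$ is an integer and $(p,\lambda)\in\Theta(x,\infty)$.

\subsection{A local equation for the cure fraction}

Divide $[\tau_0,(1+\tau_0)/2)$ into $M=20x$ blocks $[z_j,z_j+3h)$ of equal length, so that $h\asymp1/x$. Divide block $j$ into three consecutive cells $I_{j1},I_{j2},I_{j3}$ of length $h$, and let $F_{jl}$ be the average of $F$ on $I_{jl}$. Put
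\[
F_j=F_{j2},\qquad D_{j1}=F_{j2}-F_{j1},\qquad D_{j2}=F_{j3}-F_{j2},\qquad \gamma_j=D_{j1}-D_{j2}.
\]
Then $D_{jl}\in[0,\lambda_+h]$ and $|\gamma_j|\le\lambda_+h$. A block is called \emph{clean} if it contains no cut, and at least $19x$ blocks are clean. On a clean block with hazard $\lambda_j$, the numbers $p-F_{jl}$, $l=1,2,3$, form a geometric progression with ratio $e^{-\lambda_jh}$. Therefore
\begin{equation}\label{eq:aitken}
(p-F_j)\gamma_j=D_{j1}D_{j2},\qquad \gamma_j=(p-F_j)(e^{\lambda_jh}-2+e^{-\lambda_jh})\in[c_1h^2,Ch^2],
\end{equation}
for a constant $c_1>0$. The first identity is Aitken's extrapolation formula.

\subsection{Unbiased local statistics}

Let $k_{j0}(t)=I(t\in I_{j2})/h$ and $k_{jl}(t)=\{I(t\in I_{j,l+1})-I(t\in I_{jl})\}/h$ for $l=1,2$. The integrals $\int k_{jl}F$, $l=0,1,2$, equal $F_j$, $D_{j1}$ and $D_{j2}$. They are estimated without bias from one individual by the following statistics $\varphi_{jl}$.
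\begin{itemize}
\item Under (O1), choose one of the visits uniformly at random. Call it $V$, call its density $g_V$, and set $\varphi_{jl}=k_{jl}(V)I(T\le V)/g_V(V)$.
\item Under (O2), define $\varphi_{j0}$ in the same way with $V=V_1$. For $l=1,2$, set
\[
\varphi_{jl}=-k_{jl}(V_1)f_j(V_2)\,I(V_1<T\le V_2)/g(V_1,V_2),
\]
where $f_j(v)$ is the probability density on $[z_j+3h,1]$ proportional to $1/(v-z_j)$.
\item Under (O3), set $\varphi_{jl}=\int k_{jl}(t)I(T\le t)\,dt$.
\end{itemize}
We write $\varphi_j=\varphi_{j1}-\varphi_{j2}$, which has mean $\gamma_j$, and $\varepsilon=\sqrt{x/N(x)}$.

Only the sample that contributes the largest term to $N(x)$ is used. If it has a single individual, then $\rho(x)\ge1/\sqrt3$ and the two propositions below hold for the constant estimator $1$. Otherwise we split it into two halves of equal size $n$, discarding at most one individual. Let $\hat F_j$, $\hat D_{j1}$ and $\hat D_{j2}$ be the means of $\varphi_{j0}$, $\varphi_{j1}$ and $\varphi_{j2}$ over the first half, projected on $[0,1]$, $[0,\lambda_+h]$ and $[0,\lambda_+h]$ respectively.

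\subsection{The estimator}

Suppose that the cuts are known to lie in a set $\mathcal A$ of fewer than $x$ points. Let $J$ be the set of blocks that do not meet $\mathcal A$, and let $\hat\gamma_j$ be the mean of $\varphi_j$ over the second half. Define $\hat p_{\mathcal A}$ as the projection on $[0,1]$ of the zero of the affine function
\[
\Psi(v)=\frac1{|J|}\sum_{j\in J}\big\{(v-\hat F_j)\hat\gamma_j-\hat D_{j1}\hat D_{j2}\big\},
\]
with $\hat p_{\mathcal A}=1$ if its slope vanishes.

\begin{prop}\label{prop:known}
If $(p,\lambda)\in\Theta(x,\infty)$ has all its cuts in $\mathcal A$, then $\E|\hat p_{\mathcal A}-p|\le C\rho(x)$.
\end{prop}

\section{Estimation procedure with unknown cuts}\label{sec:unknown}

\subsection{A pilot estimator}

Let $\tilde\gamma_j$ be the mean of $\varphi_j$ over the first half. Let $\tilde p_j$ be the projection on $[0,1]$ of $\hat F_j+\hat D_{j1}\hat D_{j2}/\tilde\gamma_j$, with $\tilde p_j=1$ if $\tilde\gamma_j=0$. The pilot estimator $\tilde p$ is a median of $\tilde p_1,\dots,\tilde p_M$. We will see that its error is at most of order
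\[
\sigma=\varepsilon/h^2\asymp\bar\rho(x)\sqrt{\log(ex)} .
\]

\subsection{A Fourier refinement}

To gain the factor $\sqrt{\log(ex)}$, each block votes on the sign of $v-p$, and the effect of the noise on the mean vote is removed by deconvolution. Let $\Omega=a\sqrt{\log(ex)}/\varepsilon$, where $a\in(0,1]$ is a small constant fixed in the proof. Let $\varphi_j^{(1)},\dots,\varphi_j^{(n)}$ be the values of $\varphi_j$ on the second half. For $v\in[0,1]$ and with $\ii^2=-1$, define
\begin{align*}
Z_j(\omega,v)&=e^{-\ii\omega\hat D_{j1}\hat D_{j2}}\prod_{l=1}^n\Big(1+\frac{\ii\omega}{n}(v-\hat F_j)\varphi_j^{(l)}\Big),\\
W(v)&=\frac2{\pi M}\sum_{j=1}^M\int_0^\Omega\Big(1-\frac\omega\Omega\Big)\operatorname{Im}Z_j(\omega,v)\,\frac{d\omega}\omega .
\end{align*}
Let $[v_-,v_+]=[\tilde p-\sigma x^{1/4},\tilde p+\sigma x^{1/4}]\cap[0,1]$. With $\Leb$ denoting Lebesgue measure, the estimator is
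\[
\hat p_x=v_-+\Leb\{v\in[v_-,v_+]:W(v)<0\}.
\]

\begin{prop}\label{prop:unknown}
There is a constant $C_1$ such that, for all $(p,\lambda)\in\Theta(x,\infty)$,
\[
\E\big(|\hat p_x-p|-C_1\bar\rho(x)\big)_+\le Cx^{-1/5}\bar\rho(x).
\]
In particular $\E|\hat p_x-p|\le C\bar\rho(x)$.
\end{prop}

No spacing between the cuts and no minimal jump size are required.

\section{Minimax results}\label{sec:main}

We define the minimax risk and the candidate rate by
\[
\mathcal R(K,G)=\inf_{\hat p}\sup_{\Theta(K,G)}\E|\hat p-p|,\qquad
r(K,G)=\min\bigg\{1,\ \frac{G^2}{\sqrt{N(G)}},\ \frac{K^{5/2}}{\sqrt{N(K)\log(eK)}}\bigg\},
\]
so that $r(K,G)=\min\{1,\rho(G),\bar\rho(K)\}$.

\begin{thm}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, the following hold for all sample sizes, all integers $K\ge1$ and all $G\in\{K,K+1,\dots\}\cup\{\infty\}$.
\begin{enumerate}
\item $\mathcal R(K,G)\asymp r(K,G)$.
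\item For every estimator $\hat p$ and every $t>0$,
\[
\inf_{\Theta(K,G)}\P\big[|\hat p-p|\le t\,r(K,G)\big]\le Ct^{1/3}.
\]
\item For every $\alpha\in(0,1)$ there is an estimator $\hat p$, which does not depend on $K$, such that
\[
\sup_{\Theta(K,G)}\P\big[|\hat p-p|>C\alpha^{-1}r(K,G)\big]\le\alpha .
\]
\end{enumerate}
\end{thm}

By Proposition~\ref{prop:known}, an oracle who is told the cuts attains the rate $\min\{1,\rho(K)\}$, wherever they are. The case $G=K$ of the theorem shows that this rate is optimal for equally spaced cuts. The next result says when the oracle can be matched.

\begin{cor}\label{cor:oracle}
Consider a sequence of problems as in Theorem~\ref{thm:main} along which $\rho(K)\to0$. Then $\mathcal R(K,G)=O(\rho(K))$ if and only if $\min(K,G/K)$ is bounded. If $\min(K,G/K)\to\infty$, confidence intervals whose length is at most a constant times $\rho(K)$ have minimal coverage over $\Theta(K,G)$ tending to zero.
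\end{cor}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|cc|cc|}
\hline
&\multicolumn{2}{c|}{Known cuts ($G=K$)}&\multicolumn{2}{c|}{Free cuts ($G=\infty$)}\\
Data&Rate&Condition on $K$&Rate&Condition on $K$\\
\hline
(O1)&$K^2/\sqrt n$&$o(n^{1/4})$&$K^{5/2}/\sqrt{n\log(eK)}$&$o((n\log n)^{1/5})$\\
(O2)&$K^2/\sqrt{n\log(eK)}$&$o((n\log n)^{1/4})$&$K^{5/2}/(\sqrt n\log(eK))$&$o((n\log^2n)^{1/5})$\\
(O3)&$K/\sqrt n$&$o(n^{1/2})$&$K^{3/2}/\sqrt{n\log(eK)}$&$o((n\log n)^{1/3})$\\
\hline
\end{tabular}
\caption{Minimax rates, to be truncated at $1$, for $n$ individuals of a single type. Each condition is necessary and sufficient for uniformly consistent estimation.}\label{tab:rates}
\end{table}

Three further consequences deserve mention. Firstly, the gap between known and unknown cuts affects consistency itself (see Table~\ref{tab:rates}). With $n$ individuals of type (O1) and $K\asymp n^{2/9}$, the oracle is consistent, whereas no estimator is uniformly consistent once $G\ge n^{1/4}$. Secondly, selection improves the worst-case rate only on a very fine grid. Under (O1), the estimator that treats every grid point as a cut is rate optimal whenever $G\le K^{5/4}\log^{-1/4}(eK)$. Thirdly, with known or with free cuts, one exact observation is worth about $K^2$ individuals with separated visits.

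The idea of the lower bound is as follows. A distribution function can be written with $p$ or with $p+\delta$, and the cumulative hazards in the two representations differ by a curvature of order $\delta$. On the grid, this curvature amounts to a change of slope of order $\delta/G$ at every point. The probability of any event is an analytic function of each of these changes. A differentiation formula of order about $\log K$ then allows one small deterministic change to be exchanged for a rare random jump, at a negligible cost in total variation. The total number of jumps stays below $K$ when $\delta$ is a small multiple of $r(K,G)$.

\section{Conclusion}

Under limited follow-up and without covariates, a piecewise constant hazard identifies the cure fraction through the curvature of $F$ between the cuts. Theorem~\ref{thm:main} gives the exact order of the resulting precision. The lower bound applies to every estimator, including the adaptive ridge estimator, whose own rate we have not studied. It does not contradict oracle statements for a fixed grid and a fixed parameter, such as the one in~\cite{bln}, because our least favourable hazards have small jumps and change with the sample size.

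The lower bound remains valid if the visit law is unknown. It also holds for any regression model that contains ours as the case of no covariate effects. It says nothing about models in which a covariate is known to act on the hazard, since proportionality of the hazards then brings further information. The upper bounds use the visit law in (O1) and (O2), and the estimators were designed to establish the rate rather than for practical use. Finally, we have not tracked the constants. The one in the lower bound must be small when follow-up is nearly sufficient, as $p-F(1)\le e^{-\lambda_-}$.

\clearpage
\begin{center}\LARGE\textbf{Supplementary Material}\end{center}
\appendix
\renewcommand{\thesection}{A.\arabic{section}}

\section{Two lemmas for the lower bound}

Given visits $v_1<\dots<v_s$ and with $v_0=0$, the likelihood of an individual is one of the numbers $F(v_l)-F(v_{l-1})$ or $1-F(v_s)$. Under (O3) it is $F'(T)$ or $1-F(1)$. Let $\mathrm L_F$ be the product of these terms over all individuals. It is a density with respect to a finite measure that does not depend on $F$, and the integrals below are taken with respect to this measure. The same formula defines $\mathrm L_F$ when $F$ is complex-valued.

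\begin{lem}\label{lem:info}
Let $F=p(1-e^{-\Lambda})$ with $p\in[p_-,1]$ and $\Lambda'\in[\lambda_-,\lambda_+]$. Let $H:[0,1]\to\mathbb C$ be a Lipschitz function that vanishes at $0$ and outside an interval of length $\ell$. If $|H|\le A$ and $|H'|\le Ax$ with $x\ge1$, then
\[
\Big(\int|\mathrm L_{F+H}|\Big)^2\le\int\frac{|\mathrm L_{F+H}|^2}{\mathrm L_F}\le\exp\{CA^2\ell N(x)\}.
\]
\end{lem}

\noindent\textsc{Proof.} The first inequality is Cauchy--Schwarz. The middle integral factorises over the individuals. For one individual both likelihoods integrate to one, so the factor is $1+\chi^2$ with $\chi^2=\int|\mathrm L_{F+H}-\mathrm L_F|^2/\mathrm L_F$.

Under (O1), every outcome has conditional probability bounded below given the visits. Hence $\chi^2\lesssim\E\sum_V|H(V)|^2\lesssim A^2\ell$, where the sum is over the visits. Under (O2), the same bound holds for the outcomes $T\le V_1$ and $T>V_2$. In the remaining term one of the two visits must fall in the support of $H$, so this term is at most
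\[
C\iint_{u<v}\frac{|H(v)-H(u)|^2}{v-u}\,du\,dv\lesssim A^2\ell\int_0^1\frac{\min(1,x^2w^2)}w\,dw\le A^2\ell\log(ex).
\]
Under (O3), $\chi^2\lesssim\int|H'|^2+|H(1)|^2\le2\int|H'|^2\le2A^2x^2\ell$. We conclude with $1+\chi^2\le e^{\chi^2}$. \eop

The second lemma is the classical central difference formula on staggered nodes. It is a polynomial analogue of the interpolation formula behind Bernstein's inequality~\cite{boas}. What matters here is that the bound on the weights does not grow with $m$.

\begin{lem}\label{lem:diff}
Let $m\ge1$ be an integer, $\eta>0$, and $\xi_j=(2j-1)\eta$ for $j=1-m,\dots,m$. There are real weights $w_j$ with $\sum w_j=0$ and $0<\sum|w_j|\le2/\eta$ such that every entire function $U$ satisfies
\[
\Big|U'(0)-\sum_jw_jU(\xi_j)\Big|\le\frac{3^{-m}}{4m\eta}\max_{|z|=4m\eta}|U(z)| .
\]
\end{lem}

\noindent\textsc{Proof.} Let $P(z)=\prod_{j=1}^m(z^2-\xi_j^2)$ and $w_j=-P(0)/\{\xi_j^2P'(\xi_j)\}$. Since $P'$ is odd, $\sum w_j=0$ and $P'(0)=0$. The function $P(0)U(z)/\{z^2P(z)\}$ therefore has residue $U'(0)$ at $0$ and residue $-w_jU(\xi_j)$ at $\xi_j$. On the circle $|z|=4m\eta$ we have $|P(0)/P(z)|\le\{4m^2/(12m^2)\}^m=3^{-m}$, and the residue theorem gives the inequality.

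Next, $|P'(\xi_j)|=(2\eta)^{2m-1}(m+j-1)!\,(m-j)!$ is smallest for $j\in\{0,1\}$. Since $\sum_{j\ge2}(2j-1)^{-2}<1/4$,
\[
\frac{|P(0)|}{|P'(\xi_1)|}=\frac\eta2\prod_{j=2}^m\Big(1-\frac1{(2j-1)^2}\Big)^{-1}\le\frac{2\eta}3 .
\]
Hence $\sum|w_j|\le(2\eta/3)\sum\xi_j^{-2}\le\pi^2/(6\eta)\le2/\eta$. \eop

\section{The least favourable hazards}

We write $\P_{p,\Lambda}$ for the law of the data, which depends on $\Lambda$ only through its restriction to $[0,1]$.

\begin{prop}\label{prop:prior}
There is a constant $\kappa_0>0$ with the following property. For all $K\le G<\infty$ and $\kappa\in(0,\kappa_0]$, there are $p_0$ and $\Delta\gtrsim\kappa^2r(K,G)$ with $[p_0,p_0+\Delta]\subset[p_-,1]$, and a law $\P^0$ for the data, such that for each $\delta\in(0,\Delta]$ some random cumulative hazard $\Gamma$ satisfies:
\begin{enumerate}
\item $(p_0+\delta,\Gamma')\in\Theta(K,G)$ with probability at least $1-C\kappa$;
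\item the mixture $\E[\P_{p_0+\delta,\Gamma}]$ is within total variation distance $C\kappa$ of $\P^0$.
\end{enumerate}
\end{prop}

\noindent\textsc{Proof.} No constant below depends on $\kappa$ or $\delta$, and $\kappa_0$ is decreased finitely many times. Set $p_0=(1+p_-)/2$, $\lambda_*=(\lambda_-+\lambda_+)/2$ and
\begin{gather*}
m=\lceil\log_2(2K)\rceil,\qquad d=\lceil2G/K\rceil,\\
\eta=\kappa\min\bigg\{\frac1K,\sqrt{\frac{K^3}{mN(K)}}\bigg\},\qquad
\Delta=\kappa\min\{K\eta,\rho(G)\}.
\end{gather*}
Then $2^m\ge2K$, $m\le2\log(eK)$, $m^2\lesssim K$ and $d\le3G/K$. Moreover $\kappa^2r(K,G)\lesssim\Delta\le\kappa^2$. Fix $\delta\in(0,\Delta]$.

\medskip\noindent\emph{Step 1: local changes of slope.}
Let $t_i=i/G$, and let $\mathcal I$ be the set of $i\in\{1,\dots,G-1\}$ that are not multiples of $d$. The indices $i\in\mathcal I$ with $(k-1)d<i<kd$ form the $k$th \emph{group}. For such an $i$, let $e_i$ be the continuous function that vanishes outside $[t_i,t_{(k+1)d}]$, has slope $1$ on $[t_i,t_{kd}]$ and is affine on $[t_{kd},t_{(k+1)d}]$. We restrict it to $[0,1]$. Then $|e_i'|\le1$, $0\le e_i\le3/K$, and the support of $e_i$ has length at most $6/K$. For $X\in\mathbb R^{\mathcal I}$, put
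\[
\Lambda^X(t)=\lambda_*t+\sum_{i\in\mathcal I}X_ie_i(t).
\]
This function is affine on each grid cell. For $i\in\mathcal I$, its slope jumps by exactly $X_i$ at $t_i$, and its restriction to $[0,t_i]$ depends only on $(X_l)_{l<i}$.

Call $X$ \emph{admissible} if the sum of the $|X_i|$ over each group is at most $5m^2\eta$. At most two groups contribute to the slope on any cell, so this slope then differs from $\lambda_*$ by at most $10m^2\eta\le C\kappa$. For small $\kappa_0$ it lies in the middle half of $[\lambda_-,\lambda_+]$.

\medskip\noindent\emph{Step 2: the curvature created by a change of $p$.}
Define $\Phi$ on $[0,\infty)$ by
\begin{equation}\label{eq:phi}
(p_0+\delta)\big(1-e^{-\Phi(s)}\big)=p_0(1-e^{-s}).
\end{equation}
Then $\Phi'(s)=1/(1+\delta e^s/p_0)$. On $[0,2\lambda_++1]$ we thus have $1/2\le1-C\delta\le\Phi'\le1$ and $-C\delta\le\Phi''\le0$.

Let $X$ be admissible and $i\in\mathcal I$. Write $s=\Lambda^X(t_i)$, and let $\beta$ be the slope of $\Lambda^X$ just to the left of $t_i$. Consider the equation in $y$
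\begin{equation}\label{eq:y}
\Phi\big(s+(\beta+y)/G\big)-2\Phi(s)+\Phi(s-\beta/G)=0 .
\end{equation}
Its left-hand side lies in $[-C\delta/G^2,0]$ at $y=0$ and has derivative at least $1/(2G)$ on $[0,1]$. It therefore has a unique solution $y_i$ in $[0,1]$, and $0\le y_i\le\bar y:=C_0\Delta/G$ for a constant $C_0$. The number $y_i$ depends only on $(X_l)_{l<i}$. If $X_i=y_i$, the values of $\Phi\circ\Lambda^X$ at $t_{i-1},t_i,t_{i+1}$ are in arithmetic progression.

\medskip\noindent\emph{Step 3: two rules for drawing $X$.}
Take $\xi_j$ and $w_j$ from Lemma~\ref{lem:diff}. For $y\in[0,\bar y]$ define
\[
\mu_y=\sum_jw_j\,\Leb|_{[\xi_j,\xi_j+y]},\qquad
\nu=\sum_j|w_j|\,\Leb|_{[\xi_j,\xi_j+\bar y]},\qquad q=\nu(\mathbb R).
\]
Since $\Delta\le\kappa K\eta$, we have, for small $\kappa_0$,
\begin{equation}\label{eq:q}
0<q\le2\bar y/\eta\le2C_0\kappa K/G,\qquad dq\le1/2,\qquad d\bar y\le\eta .
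\end{equation}
The signed measure $\mu_y$ has total mass zero and $|\mu_y|\le\nu$. Hence
\[
Q_y=\{\nu-(1-q)\mu_y\}/q
\]
is a probability measure on $[-2m\eta,2m\eta]$.

Let $(B_i)_{i\in\mathcal I}$ be independent Bernoulli$(q)$ variables, conditioned on each group having at most $m$ \emph{marks}, that is, indices with $B_i=1$. Given the other variables, $B_i$ is Bernoulli$(q)$ if its group has fewer than $m$ other marks, and is zero otherwise. In particular, any $k$ given indices are all marked with probability at most $q^k$.

Given the marks, draw the $X_i$ in increasing order of $i$, with fresh randomness at each step, using one of the following rules.
\begin{itemize}
\item Rule 0: set $X_i=0$ if $B_i=0$, and draw $X_i$ from $Q_0$ if $B_i=1$.
\item Rule 1: set $X_i=y_i$ if $B_i=0$, and draw $X_i$ from $Q_{y_i}$ if $B_i=1$.
\end{itemize}
Whichever rule is used at each index, the values drawn so far satisfy $\sum|X_i|\le d\bar y+2m^2\eta\le3m^2\eta$ in each group. By induction, every $y_i$ is well defined and $X$ is admissible. It stays admissible if one coordinate is replaced by any point of $[-2m\eta,2m\eta]$.

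For $0\le i\le G-1$, let $\P^i=\E[\P_{p_0,\Lambda^X}]$, where Rule 1 is used at the indices up to $i$ and Rule 0 at the others. The law $\P^0$ does not depend on $\delta$.

\medskip\noindent\emph{Step 4: replacing one rule by the other.}
If $i\notin\mathcal I$, then $\P^i=\P^{i-1}$. Fix $i\in\mathcal I$ and an event $E$ for the data. We condition on $\mathcal F=(B_l,X_l)_{l\ne i}$. In the constructions of both $\P^{i-1}$ and $\P^i$, the variables $(X_l)_{l\ne i}$ are drawn in the same way and without using $B_i$ or $X_i$, because Rule 0 ignores the past. Hence $\mathcal F$ has the same law in both constructions, and the law of $B_i$ given $\mathcal F$ is its law given the other marks. Also, $y_i$ is a function of $\mathcal F$.

Let $\Lambda$ be the function $\Lambda^X$ with $X_i$ replaced by $0$, and set
\[
F_z=p_0\big(1-e^{-\Lambda-ze_i}\big),\qquad u(z)=\int_E\mathrm L_{F_z},\qquad z\in\mathbb C .
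\]
The integrand is entire in $z$ and uniformly bounded for $z$ in compact sets, so $u$ is entire. For real $z\in[-2m\eta,2m\eta]$, $u(z)\in[0,1]$ is the probability of $E$ when $X_i=z$. For complex $|z|\le1$, the function $H=F_z-F_0=p_0e^{-\Lambda}(1-e^{-ze_i})$ satisfies $|H|\le C|z|/K$ and $|H'|\le C|z|$. Lemma~\ref{lem:info}, with $x=K$ and $\ell\le6/K$, gives
\[
|u(z)|\le\exp\{C|z|^2N(K)/K^3\}.
\]
For small $\kappa_0$ we have $5m\eta\le1$, and so $|u(z)|\le e^{C\kappa^2m}\le(3/2)^m$ on $|z|\le5m\eta$. Applying Lemma~\ref{lem:diff} to $u(v+\cdot)$ for $0\le v\le\bar y\le\eta$, we see that
\[
\mathcal E:=u(y_i)-u(0)-\int u\,d\mu_{y_i}=\int_0^{y_i}\Big\{u'(v)-\sum_jw_ju(v+\xi_j)\Big\}dv
\]
satisfies $|\mathcal E|\le2^{-m}\bar y/\eta$.

If the group of $i$ has fewer than $m$ other marks, the conditional probabilities of $E$ under the two constructions differ by
\[
(1-q)\{u(y_i)-u(0)\}+q\int u\,d(Q_{y_i}-Q_0)=(1-q)\mathcal E .
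\]
Otherwise they differ by $u(y_i)-u(0)=\mathcal E+\int u\,d\mu_{y_i}$, which is at most $|\mathcal E|+q$ in absolute value. This second case has probability at most $(dq)^m\le2^{-m}$. By \eqref{eq:q}, it follows that $|\P^i[E]-\P^{i-1}[E]|\le3\cdot2^{-m}\bar y/\eta$. Summing over $i$ gives
\begin{equation}\label{eq:hybrid}
\sup_E\big|\P^{G-1}[E]-\P^0[E]\big|\le3C_0\kappa K2^{-m}\le2C_0\kappa .
\end{equation}

\medskip\noindent\emph{Step 5: returning to the model.}
Draw $X$ with Rule 1 at every index, and let $\Gamma$ be the linear interpolant of $\Phi\circ\Lambda^X$ at $t_0,\dots,t_G$, extended beyond $1$ with its last slope. By Step 1 and the bounds on $\Phi'$, its slopes lie in $[\lambda_-,\lambda_+]$ for small $\kappa_0$. By \eqref{eq:y}, $\Gamma'$ has no cut at $t_i$ when $i\in\mathcal I$ is unmarked. There are fewer than $G/d\le K/2$ multiples of $d$ in $\{1,\dots,G-1\}$. By Markov's inequality and \eqref{eq:q},
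\[
\P\Big[\sum_iB_i\ge K/2\Big]\le2Gq/K\le4C_0\kappa .
\]
Outside this event $\Gamma'$ has fewer than $K$ cuts, which proves the first assertion.

By \eqref{eq:phi}, $\P_{p_0,\Lambda^X}=\P_{p_0+\delta,\Phi\circ\Lambda^X}$. Inside each grid cell $|(\Phi\circ\Lambda^X)''|\le C\delta$. Hence $|\Gamma-\Phi\circ\Lambda^X|\le C\delta/G^2$ and $|\Gamma'-(\Phi\circ\Lambda^X)'|\le C\delta/G$. The difference of the two distribution functions satisfies the same bounds and vanishes at $0$. By Lemma~\ref{lem:info} with $x=G$ and $\ell=1$, the $\chi^2$ divergence of $\P_{p_0+\delta,\Gamma}$ from $\P_{p_0,\Lambda^X}$ is at most
\[
\exp\{C\delta^2/\rho(G)^2\}-1\le C\kappa^2 .
\]
Their total variation distance is therefore at most $C\kappa$ for every $X$. Averaging over $X$ and using \eqref{eq:hybrid} proves the second assertion. \eop

\section{Proofs of Propositions~\ref{prop:known} and~\ref{prop:unknown}}

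\noindent\textsc{Properties of the local statistics.}
We first check that
\begin{equation}\label{eq:moments}
\E\varphi_{jl}=\int k_{jl}F,\qquad
\E\varphi_{j0}^2\lesssim xn\varepsilon^2,\qquad
\E\varphi_{j1}^2+\E\varphi_{j2}^2\lesssim n\varepsilon^2,\qquad
\varphi_j\varphi_k=0\quad(j\ne k).
\end{equation}
The sample in use contributes at least $N(x)/3$ to $N(x)$. Thus $n\varepsilon^2$ is of order $x$, $x/\log(ex)$ or $1/x$ under (O1), (O2) or (O3) respectively. In all cases $n\varepsilon^2\gtrsim1/x$.

Under (O1) there are at most $1+1/\ell_0$ visits, so $g_V$ is bounded below. The statistics are unbiased and $\E\varphi_{jl}^2\lesssim\int k_{jl}^2\lesssim x$. They vanish unless $V$ is in block $j$.

Under (O2) the density of $V_1$ is bounded below on the blocks, so $\varphi_{j0}$ is treated in the same way. For $l=1,2$ we have $\int k_{jl}=0$, whence
\[
\E\varphi_{jl}=-\iint k_{jl}(u)f_j(v)\{F(v)-F(u)\}\,du\,dv=\int k_{jl}F .
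\]
The normalising constant of $f_j$ is $\log\{(1-z_j)/(3h)\}\ge\log M\ge\log(ex)$. Using $F(v)-F(u)\le\lambda_+(v-z_j)$, we obtain
\[
\E\varphi_{jl}^2\lesssim x\int f_j(v)^2(v-z_j)\,dv\le x/\log(ex).
\]
These statistics vanish unless $V_1$ is in block $j$.

Under (O3) the statistics are unbiased and bounded by one in absolute value. For $l=1,2$ they vanish unless $T$ is in block $j$, an event of probability at most $3\lambda_+h$. This proves \eqref{eq:moments}.

Now put $\zeta_j=(F_j-\hat F_j)\gamma_j+D_{j1}D_{j2}-\hat D_{j1}\hat D_{j2}$. The projections do not increase the errors, and $D_{jl},\hat D_{jl}\in[0,\lambda_+h]$. On a clean block, \eqref{eq:aitken} and \eqref{eq:moments} therefore give, for all $v$,
\begin{equation}\label{eq:zeta}
(v-\hat F_j)\gamma_j-\hat D_{j1}\hat D_{j2}=(v-p)\gamma_j+\zeta_j,\qquad
\E\zeta_j^2\lesssim h^4x\varepsilon^2+h^2\varepsilon^2\lesssim h^2\varepsilon^2 .
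\end{equation}

\medskip\noindent\textsc{Proof of Proposition~\ref{prop:known}.}
Let $\hat\gamma$ and $\gamma$ be the averages of $\hat\gamma_j$ and $\gamma_j$ over $J$. We have $|\hat p_{\mathcal A}-p|\,|\hat\gamma|\le|\Psi(p)|$ and $|\hat p_{\mathcal A}-p|\le1$, so
\begin{equation}\label{eq:ratio}
c_1h^2|\hat p_{\mathcal A}-p|\le\gamma\,|\hat p_{\mathcal A}-p|\le|\Psi(p)|+|\hat\gamma-\gamma| .
\end{equation}
For fixed numbers $a_j\in[-1,1]$, \eqref{eq:moments} shows that the variance of $|J|^{-1}\sum_Ja_j\hat\gamma_j$ is at most $n^{-1}|J|^{-2}\sum_J\E\varphi_j^2\lesssim\varepsilon^2/x$. We use this with $a_j=1$ and, conditionally on the first half, with $a_j=p-\hat F_j$. By \eqref{eq:zeta}, the conditional mean of $\Psi(p)$ is the average of the $\zeta_j$ over $J$. The right-hand side of \eqref{eq:ratio} thus has expectation at most $C(\varepsilon/\sqrt x+h\varepsilon)\lesssim N(x)^{-1/2}$. Dividing by $c_1h^2$ gives the result. \eop

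\noindent\textsc{Proof of Proposition~\ref{prop:unknown}.}

\smallskip\noindent\emph{Step 1: the pilot.}
On a clean block, the argument leading to \eqref{eq:ratio} gives $c_1h^2|\tilde p_j-p|\le|\zeta_j|+2|\tilde\gamma_j-\gamma_j|$. Hence $\E(\tilde p_j-p)^2\lesssim\sigma^2$. At least $10x$ blocks satisfy $|\tilde p_j-p|\ge|\tilde p-p|$, and at least $9x$ of these are clean. Therefore
\begin{equation}\label{eq:pilot}
\E(\tilde p-p)^2\le\frac1{9x}\sum_{j\text{ clean}}\E(\tilde p_j-p)^2\lesssim\sigma^2 .
\end{equation}

\smallskip\noindent\emph{Step 2: concentration of $W(v)$.}
Let $\E'$ denote expectation given the first half. Fix $v\in[0,1]$ and $\omega=w\Omega$ with $w\in(0,1]$. For all blocks, clean or not, put $\alpha_j=(v-\hat F_j)\gamma_j$, $\pi_j=\hat D_{j1}\hat D_{j2}$ and $\beta_j=\alpha_j-\pi_j$. Then $|\alpha_j|\le\lambda_+h$. By independence of the individuals and since $\varphi_j\varphi_k=0$,
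\[
\E'Z_j=e^{-\ii\omega\pi_j}\Big(1+\frac{\ii\omega\alpha_j}n\Big)^n,\qquad
\E'Z_j\overline{Z_k}=e^{-\ii\omega(\pi_j-\pi_k)}\Big(1+\frac{\ii\omega(\alpha_j-\alpha_k)}n\Big)^n\quad(j\ne k).
\]
For real $s$ we have $|\log(1+\ii s)-\ii s|\le s^2/2$, and hence $|(1+\ii s/n)^n-e^{\ii s}|\le e^{s^2/(2n)}-1$. Since $n\varepsilon^2\gtrsim1/x$, we also have $\omega^2h^2/n\lesssim w^2\log(ex)/x\le1$. It follows that the bias $|\E'Z_j-e^{\ii\omega\beta_j}|$, and the modulus of the conditional covariance of $Z_j$ and $Z_k$ for $j\ne k$, are at most $Cw^2\log(ex)/x$.

As $|\E'Z_j|\ge1$, the conditional variance of $Z_j$ is at most
\[
\Big(1+\frac{\omega^2\E\varphi_j^2}{n^2}\Big)^n-1\le e^{Ca^2w^2\log(ex)}-1\le w^2(ex)^{Ca^2},
\]
by convexity of the exponential. We fix $a$ so that $Ca^2\le1/2$. Then
\[
\E'\Big|\frac1M\sum_j\big(Z_j-e^{\ii\omega\beta_j}\big)\Big|^2\lesssim w^2x^{-1/2}.
\]
Minkowski's integral inequality now gives
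\begin{equation}\label{eq:W}
\E'\{W(v)-\overline W(v)\}^2\lesssim x^{-1/2},\qquad \overline W(v)=\frac1M\sum_j\psi(\Omega\beta_j),
\end{equation}
where $\psi(y)=(2/\pi)\int_0^1(1-w)\sin(wy)\,dw/w$.

\smallskip\noindent\emph{Step 3: the sign of $W(v)$.}
We have $\psi'(y)=2(1-\cos y)/(\pi y^2)$. Thus $\psi$ is odd and increases from $-1$ to $1$. Let $y_0$ satisfy $\psi(y_0)=1/2$, and put
\[
b=(y_0+1)/(c_1\Omega h^2)\asymp\bar\rho(x).
\]
Let $E_0$ be the event that at most $x$ clean blocks have $\Omega|\zeta_j|>1$. It depends only on the first half. By \eqref{eq:zeta} and Markov's inequality, $\P[E_0^c]\lesssim h^2\log(ex)\lesssim x^{-1/2}$.

On $E_0$, at least nine tenths of the blocks are clean and have $\Omega|\zeta_j|\le1$. If $v\ge p+b$, these blocks satisfy $\Omega\beta_j\ge y_0$ by \eqref{eq:zeta}, so $\overline W(v)\ge0.45-0.1>1/3$. Likewise $\overline W(v)<-1/3$ if $v\le p-b$. By \eqref{eq:W} and Markov's inequality, on $E_0$ and for $|v-p|\ge b$, the conditional probability that $I(W(v)<0)\ne I(v<p)$ is at most $Cx^{-1/2}$.

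\smallskip\noindent\emph{Step 4: conclusion.}
If the condition $W(v)<0$ is replaced by $v<p$ in the definition of $\hat p_x$, one obtains the projection of $p$ on $[v_-,v_+]$. Hence
\[
|\hat p_x-p|\le\big(|\tilde p-p|-\sigma x^{1/4}\big)_++2b+\int_{v_-}^{v_+}\big|I(W(v)<0)-I(v<p)\big|\,I(|v-p|\ge b)\,dv .
\]
The first term is at most $(\tilde p-p)^2/(\sigma x^{1/4})$, whose expectation is at most $C\sigma x^{-1/4}$ by \eqref{eq:pilot}. The interval $[v_-,v_+]$ depends only on the first half and has length at most $2\sigma x^{1/4}$. By Step 3, the integral therefore has expectation at most $C\sigma x^{-1/4}$. Finally, $\sigma x^{-1/4}\lesssim x^{-1/5}\bar\rho(x)$. \eop

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:oracle}}

Write $r=r(K,G)$.

\medskip\noindent\textsc{Proof of 2.}
We may assume that $G$ is finite. Indeed, $\Theta(K,\infty)$ contains $\Theta(K,G')$ for every finite $G'\ge K$, and $r(K,G')=r(K,\infty)$ for large $G'$. Let $c_*$ be the infimum in the statement. By Proposition~\ref{prop:prior},
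\[
\P^0\big[|\hat p-p_0-\delta|\le tr\big]\ge c_*-C\kappa\qquad\text{for all }\delta\in(0,\Delta].
\]
The law $\P^0$ does not depend on $\delta$, so the integral of the left-hand side over $\delta$ is at most $2tr$. Hence
\[
c_*\le C\kappa+2tr/\Delta\le C(\kappa+t/\kappa^2).
\]
If $t\le\kappa_0^3$, we take $\kappa=t^{1/3}$. Otherwise the claim holds with any $C\ge1/\kappa_0$.

\medskip\noindent\textsc{Proof of 1.}
Take $t$ in assertion 2 so small that $Ct^{1/3}<1/2$. Every estimator then has risk at least $tr/2$ at some point of $\Theta(K,G)$. For the upper bound, the constant estimator $1$ has risk at most $1$. Proposition~\ref{prop:known}, with $x=G<\infty$ and $\mathcal A$ equal to the whole grid, gives the bound $C\rho(G)$. Proposition~\ref{prop:unknown} with $x=K$ gives the bound $C\bar\rho(K)$.

\medskip\noindent\textsc{Proof of 3.}
We use Lepski's method~\cite{lepski}. Let $s\ge\max(1,2C_1)$. For $k\ge0$, let $\mathcal J_k$ be the closed interval with centre $\hat p_{2^k}$ and radius $s\bar\rho(2^k)$. It contains $[0,1]$ for all large $k$. Let $\mathcal J$ be the set of points of $[0,1]$ within $s\rho(G)$ of $\hat p_{\mathcal A}$, where $\mathcal A$ is the whole grid, and let $\mathcal J=[0,1]$ if $G=\infty$. Take the smallest $k$ for which $\mathcal J\cap\bigcap_{l\ge k}\mathcal J_l$ is not empty, and let $\hat p$ be the left endpoint of this set. This estimator does not depend on $K$.

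Let $k_*=\lceil\log_2K\rceil$. By the two propositions and Markov's inequality, $p$ belongs to $\mathcal J\cap\bigcap_{l\ge k_*}\mathcal J_l$ except with probability at most
\[
\frac Cs\Big(1+\sum_{l\ge0}2^{-l/5}\Big)\lesssim\frac1s .
\]
When it does, $\hat p$ and $p$ both lie in $\mathcal J\cap\mathcal J_{k_*}$. Since $\bar\rho(2^{k_*})\le2^{5/2}\bar\rho(K)$, this gives $|\hat p-p|\le Csr$. It remains to take $s$ equal to a large constant times $1/\alpha$. \eop

\noindent\textsc{Proof of Corollary~\ref{cor:oracle}.}
We have
\[
\frac{r}{\rho(K)}=\min\bigg\{\frac1{\rho(K)},\ \frac{\rho(G)}{\rho(K)},\ \sqrt{\frac K{\log(eK)}}\bigg\},\qquad
\frac GK\le\frac{\rho(G)}{\rho(K)}\le\Big(\frac GK\Big)^2,
\]
where the inequalities follow from the monotonicity of $N(x)$ and $N(x)/x^2$. Since $\rho(K)\to0$, the ratio $r/\rho(K)$ is bounded if and only if $\min(K,G/K)$ is bounded, and it tends to infinity when $\min(K,G/K)$ does. The first claim follows from assertion 1 of the theorem. The second follows from assertion 2, applied to the midpoint of the interval with $t=O(\rho(K)/r)$. \eop

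\end{document}
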